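# Estimating the Number of Supported Nondominated Vectors of Bi-Objective Integer Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-sensitive running times for the bi-objective minimum cost integer flow problem depend on the number $S$ of supported nondominated vectors. This paper asks whether $S$ can be estimated faster than the vectors can be listed. For one unit of flow in an acyclic network, listing takes time $S$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis, the factor $S$ cannot be replaced by $S^{1-\varepsilon}$, even if we only want to know $S$ up to a fixed power. For networks with $m$ arcs and general capacities, it is NP-hard to distinguish $S\le 2^{m^{\varepsilon}}$ from $S\ge 2^{m^{1-\varepsilon}}$. Estimation up to a fixed power remains NP-hard for series-parallel networks with a single nondominated edge. Consequently, finding the $k$-th smallest distinct cost stays NP-hard when any rank between $k^{1/\gamma}$ and $k^{\gamma}$ is accepted, for any fixed $\gamma$. Finally, for one unit of flow in an acyclic network, the power $(\log m)^{1-\varepsilon}$ is NP-hard under quasi-polynomial reductions, while a power $O(\log^2 m)$ is not, unless coNP has quasi-polynomial Arthur–Merlin protocols.

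## 1 Introduction

Let $D=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, where parallel arcs are allowed. Let capacities $u$, balances $b$ and costs $c^1,c^2$ be integers encoded in binary. The *bi-objective minimum cost integer flow problem* (BMCIF) is

$$
\begin{aligned}
\min\ & \bigl(c^1(f),\,c^2(f)\bigr)\\
\text{s.t. } & \textstyle\sum_{a\in\delta^+(i)}f_a-\sum_{a\in\delta^-(i)}f_a=b_i && i\in V,\\
& f_a\in\{0,1,\dots,u_a\} && a\in A.
\end{aligned}
$$

A flow is *supported* if it minimizes $c^1+\lambda c^2$ for some $\lambda>0$. Its outcome $(c^1(f),c^2(f))$ is then a *supported nondominated vector*. Such a vector is *extreme* if it is the only optimal outcome for some $\lambda$. We write $S$ for the number of supported nondominated vectors and $|I|$ for the encoding length of the instance.

Two special cases are used throughout.

1. In a *path instance*, $D$ is acyclic, all capacities are one, and one unit is sent from $s$ to $t$. The flows are the $s$–$t$ paths.
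2. In a *value instance*, $c^2=-c^1$. All outcomes are supported and lie on one line, and $S$ is the number of distinct values of $c^1$.

Bökler et al. (2017) study multi-objective problems by measuring the running time in both input and output size. Könen and Stiglmayr (2023a) list all supported flows in output-polynomial time. Könen and Stiglmayr (2023b) turn to the supported vectors. They show that listing these is equivalent to the *all distinct cost value flow problem* (ACVF), and that finding the $k$-th smallest distinct cost is NP-hard. They also give a method that solves one $\varepsilon$-constraint problem per vector. For perfect matchings, El Maalouly et al. (2025) find the $k$-th smallest distinct weight in time $n^{O(k)}$. Disser and Skutella (2019) show that exact questions about parametric flows, such as whether a given arc is ever used, are NP-hard.

These hardness proofs rely on exact answers. A rough value of $S$ would already tell us whether an enumeration is affordable, and a flow of roughly the right rank would often do. For related counts, approximation does help. In acyclic networks there are approximation schemes for the number of paths below a cost bound (Mihalák et al., 2016) and for the number of distinct words spelled by paths (Arenas et al., 2021).

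This paper shows that approximation does not help for supported vectors, or for the distinct sums along paths. For path instances, the time needed to estimate $S$ is essentially linear in $S$ under the Strong Exponential Time Hypothesis (Theorems 3.4 and 4.1). For general instances, an almost maximal gap is NP-hard (Theorem 3.2). For the ACVF, every fixed power is NP-hard (Theorem 3.7). This extends the theorem of Könen and Stiglmayr (2023b) on the $k$-th smallest distinct cost to polynomially inaccurate ranks (Corollary 3.8). We know of no earlier inapproximability result for $S$.

Section 2 defines the estimation problem and summarizes the results. Section 3 proves the lower bounds. Section 4 shows how far they can be improved for path instances, and Section 5 concludes.

## 2 Output-sensitive Complexity of Estimation

Since $S$ ranges over many orders of magnitude, we measure the error in the exponent. Logarithms are binary unless written $\ln$.

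**Definition 2.1.** For $\gamma\ge1$, a *$\gamma$-estimate* is an integer $\hat S$ with $\hat S\le S\le\hat S^{\gamma}$.

**Definition 2.2.** In the problem $\mathrm{Gap}_\gamma$, we are given an instance and an integer $K\ge2$ in binary. We must distinguish $S\le K$ from $S>K^\gamma$.

Comparing a $\gamma$-estimate with $K$ solves $\mathrm{Gap}_\gamma$. If the estimate takes time $S^\alpha\operatorname{poly}(|I|)$, then $\mathrm{Gap}_\gamma$ can be solved in time $K^\alpha\operatorname{poly}(|I|,\log K)$, because a longer run shows that $S>K$.

The *Strong Exponential Time Hypothesis* (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $r$ variables cannot be solved in time $O(2^{(1-\delta)r})$. The weaker *Exponential Time Hypothesis* (ETH) excludes time $2^{o(r)}$ for 3-SAT (Impagliazzo and Paturi, 2001). Quasi-polynomial means $2^{\operatorname{polylog}}$ in the input length. Table 2.1 collects our lower bounds.

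*Table 2.1: Excluded running times for a $\gamma$-estimate.*

| Instances | $\gamma$ | Excluded time | Assumption |
|---|---|---|---|
| general | $m^{1-\varepsilon}$ | polynomial | $\mathbf P\ne\mathbf{NP}$ |
| path | any constant | $S^{1-\varepsilon}$ times polynomial | SETH |
| path | $m^{1-\varepsilon}$ | polynomial | ETH |
| series-parallel, path and value | any constant | polynomial | $\mathbf P\ne\mathbf{NP}$ |
| series-parallel, path and value | $(\log m)^{1-\varepsilon}$ | quasi-polynomial | $\mathbf{NP}$ is not in quasi-polynomial time |

## 3 Complexity of Estimation for BMCIF

### 3.1 Preliminaries

Call $\lambda>0$ *critical* if $c^1+\lambda c^2$ has more than one optimal outcome. The critical values correspond to the nondominated edges $F$ of the convex hull of the outcomes. Let $S_F$ be the number of outcomes on $F$. Consecutive edges share one extreme vector, so

$$S=1+\sum_F(S_F-1).\tag{1}$$

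The *chain* of integers $w_1,\dots,w_r$ consists of $r$ pairs of parallel arcs in series. The arcs of the $i$-th pair cost $0$ and $w_i$, so the path costs are the subset sums. This is the network used in the hardness proofs of Könen and Stiglmayr (2023b).

### 3.2 General Capacities

We first hide one edge with very many vectors among edges with two vectors each. The building block is the network of Zadeh (1973), with adjustable costs as in Disser and Skutella (2019).

**Lemma 3.1.** *Let $a_1,\dots,a_r$ be positive even integers with $a_i>a_1+\dots+a_{i-1}$, and let $\sigma_1<\dots<\sigma_{2^r}$ be their subset sums. In polynomial time one can construct a two-terminal network with $4r+1$ arcs in which the minimum cost of sending $v\in\{0,\dots,2^r\}$ units is $\sigma_1+\dots+\sigma_v$.*

**Proof.** For $r=0$, take one arc of capacity one and cost zero. For the induction step, let $s',t'$ be the terminals of the network for $a_1,\dots,a_{r-1}$. Let $\sigma'_1<\dots<\sigma'_R$ be its subset sums, where $R=2^{r-1}$.

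Add terminals $s,t$ and four arcs of capacity $R$. The arcs $(s,s')$ and $(t',t)$ cost zero. The arcs $(s,t')$ and $(s',t)$ cost $\kappa=(a_r+\sigma'_R)/2$.

A flow of value $v$ can send $w\ge0$ units through the old network exactly if $w\le\min\{v,2R-v\}$. Its least cost is then $\sigma'_1+\dots+\sigma'_w+\kappa(v-w)$. Since $\kappa>\sigma'_R$, the largest possible $w$ is optimal. Thus the $v$-th unit costs $\sigma'_v$ for $v\le R$. For $v>R$ it costs

$$2\kappa-\sigma'_{2R-v+1}=a_r+\sigma'_{v-R},$$

because complementing a subset gives $\sigma'_R-\sigma'_j=\sigma'_{R+1-j}$. In both cases this is $\sigma_v$. ∎

**Theorem 3.2.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish BMCIF instances with $S\le2^{m^\varepsilon}$ from those with $S\ge2^{m^{1-\varepsilon}}$.*

**Proof.** Take a subset sum instance with positive weights $w_1,\dots,w_r$ of total $\bar w$ and a target $0\le w_0\le\bar w$. Put $J=r^{\lceil2/\varepsilon\rceil}$ and $\Gamma=4J\bar w+2$. For $j=1,\dots,J$, apply Lemma 3.1 to

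$$a_i=2^{i-1}\Gamma+2jw_i\qquad(i=1,\dots,r).$$

Its hypothesis holds because $2J\bar w<\Gamma$. Use the resulting costs as $c^1$, and set $c^2=0$ on these arcs. Add a return arc from sink to source with capacity $2^r$ and cost vector $(\Gamma-2jw_0,\,-1)$. All balances are zero.

Under $c^1+\lambda c^2$, the $v$-th circulating unit costs $\Gamma-2jw_0+\sigma_v-\lambda$, which increases strictly in $v$. Hence the critical values of copy $j$ are

$$\lambda_j(x)=\Gamma\Bigl(1+\sum_i2^{i-1}x_i\Bigr)+2j\Bigl(\sum_iw_ix_i-w_0\Bigr),\qquad x\in\{0,1\}^r.$$

At each of them exactly two outcomes are optimal, and they differ by $(\lambda,-1)$. The last term has absolute value less than $\Gamma/2$. So for $(j,x)\ne(j',x')$, we have $\lambda_j(x)=\lambda_{j'}(x')$ exactly if $x=x'$ and $x$ solves the subset sum instance.

Multiply both costs of copy $j$ by $2^{j-1}$, and identify the sources of all copies. The copies share only one node, so their flows can be chosen independently. A non-solution $x$ gives $J$ edges with two vectors each. A solution gives one edge with $2^J$ vectors. If there are $z$ solutions, then (1) yields

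$$S=1+J(2^r-z)+z(2^J-1).$$

We have $m=J(4r+2)$ and $m^\varepsilon\ge r^2$. For large $r$, the case $z=0$ gives $S\le2^{m^\varepsilon}$, and the case $z\ge1$ gives $S\ge2^J\ge2^{m^{1-\varepsilon}}$. ∎

### 3.3 Path Instances

To obtain a tight dependence on $S$, we use a small path instance with about one supported vector per truth assignment. Path instances with superpolynomially many extreme vectors are due to Carstensen (1983) and Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019). We use their idea of repeating each digit and storing only a running sum. We add a parity condition, which lets us determine the supported paths exactly.

Fix $L\ge2$ and put $B=2^L$, $N=B^L$ and $T=2^L-1$. A *word* is a vector $a\in\{0,\dots,B-1\}^T$. Position $v$ has *level* $\ell(v)=i$ if $2^{i-1}$ is the largest power of two dividing $v$. A word is *admissible* if letters of the same level have the same parity.

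Write $x\in\{0,\dots,N-1\}$ in base $B$ as $x=\sum_{i=1}^L\beta_ix_i$, where $\beta_i=B^{L-i}$. The *word of $x$* has the letter $x_i$ at every position of level $i$.

**Lemma 3.3.** *In time $2^{O(L)}$ one can construct a path instance $G$ with at most $32^L$ arcs and the following properties.*

1. *Its paths correspond bijectively to the admissible words, and the $v$-th arc of a path determines the $v$-th letter.*
2. *Its supported paths are the words of $0,\dots,N-1$, and their outcomes $y_0,\dots,y_{N-1}$ are distinct.*
3. *The words of $x\neq x'$ are both optimal for some $\lambda$ if and only if $|x-x'|=1$.*

**Proof.** Let $A_v=a_1+\dots+a_v$ and $h_j=2^{j-1}$. For a position $v$ of level $i$, define

$$g_v=a_v\bigl(\beta_i(a_v+1)-2\lambda\bigr)+2\sum_{j<i}\beta_j\bigl(a_{v+h_j}A_{v+h_j}-a_{v-h_j}A_{v-h_j}\bigr).$$

With $Q=13NT^2B$, define the two costs of a word by

$$c^1(a)+\lambda c^2(a)=\sum_{v=1}^TQ^{L-\ell(v)}g_v.\tag{2}$$

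The nodes of $G$ are the triples $(\pi,v,A_v)$, where $\pi\in\{0,1\}^L$ prescribes the parities. An arc appends one letter of the prescribed parity. All nodes with $v=0$ are merged into $s$, and all nodes with $v=T$ into $t$. There are at most $2^L\cdot T\cdot TB\cdot B\le32^L$ arcs. After expansion, each term of (2) depends on a single triple $(v,a_v,A_v)$, so it can be charged to an arc. This proves the first property.

Suppose that each level $j<i$ of a word carries a single letter $x_j$, and put $p=\sum_{j<i}\beta_jx_j$. Let $v$ have level $i$. The positions $v\pm h_j$ have level $j$, and the positions between them other than $v$ have lower level. Therefore $A_{v+h_j}-A_{v-h_j}-a_v$ depends only on $x_1,\dots,x_j$. It follows that

$$g_v=\psi(a_v)+\kappa,\qquad \psi(b)=\beta_ib(b+1)+2(p-\lambda)b,\tag{3}$$

where $\kappa$ depends only on $x_1,\dots,x_{i-1}$.

Consider the following *repair at level $i$*. Replace all letters of level $i$ by one minimizer of $\psi$ on $\{0,\dots,B-1\}$, and all letters of higher level by zero. This preserves admissibility. By (3), applied to the lower levels, their terms do not change. For $\lambda\in[0,N]$ we always have $|g_v|\le2NB+4NTB\le6NTB$. So the higher levels change (2) by at most

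$$12NT^2B\cdot Q^{L-i-1}<Q^{L-i}.$$

Hence the repair strictly improves the word whenever some letter of level $i$ has a $\psi$-value at least one above the minimum.

Now let $\lambda\in[0,N]$, and suppose that $i$ is the lowest level on which an admissible word has two different letters $b,b'$. Their mean is an integer, and

$$\psi\bigl(\tfrac{b+b'}2\bigr)\le\tfrac12\bigl(\psi(b)+\psi(b')\bigr)-1.$$

The repair improves the word. Thus every optimal word is the word of a number.

Let $\lambda=x+\frac12$ and $x'\ne x$, and let $i$ be the first digit in which they differ. We have

$$\psi(b)-\psi(b-1)=2(p+\beta_ib-\lambda).$$

This is at most $-1$ for $b\le x_i$ and at least $1$ for $b>x_i$. So the repair improves the word of $x'$, and the word of $x$ is the unique optimum. The word of $N-1$ also minimizes $c^2$, so it remains the unique optimum for all $\lambda>N$. This proves the second property.

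The values of $\lambda$ for which the word of $x$ is optimal form an interval that is closed in $(0,\infty)$. It contains $x+\frac12$ and no other $x'+\frac12$. These $N$ intervals cover $(0,\infty)$, so exactly the consecutive ones meet. ∎

**Theorem 3.4.** *Let $\varepsilon\in(0,1)$ and $\gamma\ge1$ be fixed. For path instances, the following hold.*

1. *Under SETH, $\mathrm{Gap}_\gamma$ cannot be solved in time $K^{1-\varepsilon}\operatorname{poly}(|I|)$. In particular, no $\gamma$-estimate can be computed in time $S^{1-\varepsilon}\operatorname{poly}(|I|)$.*
2. *Under ETH, no $m^{1-\varepsilon}$-estimate can be computed in polynomial time.*

**Proof.** Take a $q$-CNF formula with $r$ variables and nonempty clauses $C_1,\dots,C_J$. We may increase $J$ by repeating clauses. Let $L=\lceil\sqrt{r+2}\,\rceil$, so that $N=2^{L^2}=2^{r+O(\sqrt r)}$. Assign the variables to $r$ bits of $x\in\{0,\dots,N-1\}$ other than the last two. The digit $x_i$ can be read at position $2^{i-1}$ of the word of $x$.

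For each literal, take a copy of $G$ and delete two sets of arcs:

- the arcs at the position of its digit whose letter makes the literal false;
- the arcs at position $2^{L-1}$ whose letter is not $1$ or $2$ modulo $4$.

Let $G_j$ be the parallel composition of the copies for the literals of $C_j$. Every path of $G_j$ spells an admissible word and has the same costs as in $G$. The word of $x$ occurs in $G_j$ exactly if $x\equiv1,2\pmod4$ and $x$ satisfies $C_j$.

The instance consists of two parallel branches. The first is $G$, with costs multiplied by $2^J-1$. The second is the series composition of $G_1,\dots,G_J$, with the costs of $G_j$ multiplied by $2^{j-1}$.

For every $\lambda$, the first branch attains the optimum. A path of the second branch is optimal exactly if each of its $J$ words is optimal in $G$. By Lemma 3.3, these words then belong to one number or to two consecutive numbers. These numbers are $1$ or $2$ modulo $4$, so they encode the same assignment, and this assignment satisfies every clause. Thus $S=N$ if the formula is unsatisfiable.

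If the formula is satisfiable, let $x\equiv1\pmod4$ encode a satisfying assignment. Choose $\lambda$ such that the words of $x$ and $x+1$ are both optimal. Each $G_j$ may use either word. This gives the supported vectors

$$(2^J-1)\,y_x+e\,(y_{x+1}-y_x),\qquad e=0,\dots,2^J-1.$$

Hence $S\ge2^J$.

For the first claim, choose $J>\gamma L^2$ polynomial in $r$, and put $K=N$. Then $|I|=2^{O(\sqrt r)}$. The assumed algorithm would solve $q$-SAT in time $2^{(1-\varepsilon)r+O(\sqrt r)}$ for every $q$.

For the second claim, take $q=3$ and $J=2^{CL}$ with an integer $C>5/\varepsilon$. Then $m\le4\cdot2^{(C+5)L}$, so $J>L^2m^{1-\varepsilon}$ for large $r$. A polynomial-time $m^{1-\varepsilon}$-estimate would solve 3-SAT in time $2^{O(\sqrt r)}$. ∎

### 3.4 A Single Nondominated Edge

The previous reductions use many edges. We now turn to value instances, which have only one. In a path instance of this kind, the supported flows can be counted exactly in polynomial time. The difficulty comes entirely from different flows having the same cost.

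A *label cover instance* consists of a bipartite multigraph $(X_1\cup X_2,E)$, a label set $\Sigma$, and a map $\pi_{e,v}\colon\Sigma\to\Sigma$ for each edge $e$ and each of its ends $v$. A labeling $\ell$ *satisfies* $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

**Theorem 3.5** (Arora et al., 1998; Raz, 1998). *For $\delta\in(0,1/2)$, a 3-CNF formula of length $r$ can be transformed in time $r^{O(\log(1/\delta))}$ into a label cover instance with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.*

We pass through a covering problem on paths. Its hardness is essentially due to Halperin and Krauthgamer (2003); see also Chekuri and Pál (2005). We give a short proof of the deterministic series-parallel form that we need.

**Lemma 3.6.** *Let $H\ge2$ be an integer and $\eta=17\lceil\log 2H\rceil/H$. From a 3-CNF formula of length $r$, one can construct in time $r^{O(H\log H)}$ a series-parallel network and a set of $Z\ge2^H$ elements, where each arc covers some of the elements. If the formula is satisfiable, some $s$–$t$ path covers all elements. Otherwise, every $s$–$t$ path covers at most $\eta Z$ of them.*

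**Proof.** Apply Theorem 3.5 with $\delta=1/(2H^2)$. Identify $\Sigma$ with a set of nonzero vectors in $\mathbb F_2^d$, where $2^d\le2|\Sigma|$. Let $\Omega=E\times\mathbb F_2^d$. A pair $(v,\ell)$ of a vertex and a label *hits* $(e,g)\in\Omega$ if $v$ is an end of $e$ and

$$\langle g,\pi_{e,v}(\ell)\rangle=\begin{cases}0&\text{if }v\in X_1,\\1&\text{if }v\in X_2.\end{cases}$$

The elements are the tuples $\omega\in\Omega^H$. For each sequence $\rho$ of at most $H$ pairs, define a network $D_\rho$ as follows.

- If $|\rho|=H$, it is a single arc. This arc covers $\omega$ if $\rho_h$ hits $\omega_h$ for every $h$.
- Otherwise, it is the series composition over all vertices $v$ of the parallel composition over all labels $\ell$ of $D_{\rho,(v,\ell)}$.

We use the network of the empty sequence. A path through $D_\rho$ with $|\rho|<H$ chooses one label for each vertex, and so defines a labeling $\ell_\rho$.

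Fix an $s$–$t$ path and choose $\omega$ uniformly. Let $j_h$ count the sequences $\rho$ of length $h$ such that the path traverses $D_\rho$ and $\rho_i$ hits $\omega_i$ for all $i\le h$. Then $j_0=1$, and $\omega$ is covered exactly if $j_H>0$.

If the formula is satisfiable, use everywhere a labeling that satisfies all edges. Each $(e,g)$ is then hit from exactly one end of $e$. So $j_h=1$ for all $h$, and every element is covered.

Suppose that the formula is unsatisfiable. Condition on $\omega_1,\dots,\omega_h$, write $j=j_h$, and let $\omega_{h+1}=(e,g)$ with $e=uv$ and $u\in X_1$. Among the $j$ counted sequences, let $p_\alpha$ be the number with $\pi_{e,u}(\ell_\rho(u))=\alpha$. Define $q_\alpha$ in the same way for $v$. Then

$$j_{h+1}=j+\tfrac12\sum_{\alpha\in\Sigma}(p_\alpha-q_\alpha)(-1)^{\langle g,\alpha\rangle}.$$

Thus $(j_h)$ is a martingale with $0\le j_{h+1}\le2j_h$. Given $e$, the variance of $j_{h+1}$ is $\frac14\sum_\alpha(p_\alpha-q_\alpha)^2$. This is at least $j/2$ if $p$ and $q$ have disjoint supports.

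If the supports meet, then $e$ is satisfied by using some $\ell_\rho$ on $X_1$ and some $\ell_{\rho'}$ on $X_2$. This happens for at most a fraction $j^2\delta$ of the edges. So the variance of $j_{h+1}$ is at least $j/4$ whenever $0<j<H$.

Let $\varphi(x)=x\ln x$, with $\varphi(0)=0$. Since $\varphi''\ge1/(2j)$ on $(0,2j]$, we obtain

$$\mathbb E[\varphi(j_{h+1})\mid\omega_1,\dots,\omega_h]\ge\varphi(j)+\tfrac1{16}\qquad(0<j<H).$$

Let $\tau$ be the first $h$ with $j_h=0$, $j_h\ge H$ or $h=H$. Then $j_\tau\le2H$. Optional stopping gives $\mathbb Ej_\tau=1$ and

$$\tfrac1{16}\mathbb E\tau\le\mathbb E\varphi(j_\tau)\le\ln2H.$$

If $j_H>0$, then $\tau=H$ or $j_\tau\ge H$. By Markov's inequality, this has probability at most $(16\ln2H+1)/H\le\eta$. ∎

**Theorem 3.7.** *Consider series-parallel path instances with $c^2=-c^1$.*

1. *$\mathrm{Gap}_\gamma$ is NP-hard for every constant $\gamma\ge1$.*
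2. *For every $\varepsilon\in(0,1)$, $\mathrm{Gap}_\gamma$ with $\gamma=(\log m)^{1-\varepsilon}$ is NP-hard under deterministic quasi-polynomial reductions.*

**Proof.** Take the network of Lemma 3.6, and let $M$ be its number of arcs. Number the elements $0,\dots,Z-1$. Replace each arc by the chain of the integers

$$2^i\,4^{Mz},\qquad 0\le i<M,\quad z\text{ covered by the arc}.$$

An arc that covers nothing gets cost zero. This defines $c^1$.

Every path cost has the form $\sum_zd_z4^{Mz}$ with $0\le d_z\le M(2^M-1)<4^M$. Fix the underlying path of the original network. If it does not cover $z$, then $d_z=0$. If it covers $z$, then $d_z$ can take every value below $2^M$, independently of the other digits.

A satisfiable formula therefore gives $S\ge2^{MZ}$. The original network has at most $2^M$ paths, and $\eta Z\ge1$. So an unsatisfiable formula gives

$$S\le2^M\cdot4^{M\eta Z}\le K:=2^{\lceil3\eta MZ\rceil}\le2^{4\eta MZ}.$$

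This is a reduction to $\mathrm{Gap}_\gamma$ for every $\gamma<1/(4\eta)$, and it takes time $r^{O(H\log H)}$.

Since $1/(4\eta)=\Theta(H/\log H)$, a large constant $H$ proves the first claim. For the second, let $H=\lceil\log r\rceil^C$ with an integer $C>1/\varepsilon$. Then $\log m=O(H^{1+1/C}\log H)$. Hence $(\log m)^{1-\varepsilon}<1/(4\eta)$ for large $r$. ∎

In a single-objective problem, let the *rank* of a flow be the number of distinct cost values not exceeding its cost. A flow attains the $k$-th smallest distinct cost exactly if it has rank $k$.

**Corollary 3.8.** *The following hold for one unit of flow in a series-parallel network.*

1. *For every fixed $\gamma\ge1$, it is NP-hard to find a flow of rank between $k^{1/\gamma}$ and $k^\gamma$. Here $k$ is given in binary, and a flow of rank $k$ is promised to exist.*
2. *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm samples the distinct cost values within total variation distance $1/4$ of the uniform distribution. The same holds for the supported nondominated vectors.*

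**Proof.** We may assume that $\gamma\ge2$ is an integer. Take the instance of $\mathrm{Gap}_{2\gamma^2}$ constructed above, in which $K\ge8$ is a power of two. Put $k=K^{2\gamma}$. Add a parallel branch consisting of an arc that costs more than every old path, followed by the chain of $1,2,4,\dots,k/2$. This adds exactly $k$ values, all above the $S$ old ones.

If $S\le K$, every old path has rank less than $k^{1/\gamma}=K^2$. If $S>K^{2\gamma^2}=k^\gamma$, every new path has rank greater than $k^\gamma$. So the branch used by an acceptable flow decides the gap problem.

The old values form a fraction at most $1/8$ of all values in the first case, and at least $7/8$ in the second. A sampler would distinguish these cases with bounded error. Setting $c^2=-c^1$ gives the statement for vectors. ∎

## 4 Determining and Estimating the Number of Vectors

This section concerns path instances. We show that the exponent in Theorem 3.4(1) is optimal. We then show that the power in Theorem 3.7(2) is unlikely to be improved beyond $O(\log^2m)$.

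The dichotomic method of Aneja and Nair (1979) finds the extreme vectors and the edges in polynomial time per extreme vector. The *reduced network* of an edge $F$ consists of the arcs on paths that are optimal for its critical value. All of its $s$–$t$ paths are optimal, and they have exactly $S_F$ distinct $c^1$-values.

### 4.1 Counting by Labeling

The following is the standard labeling argument, which Könen and Stiglmayr (2023b) mention for chains.

**Theorem 4.1.** *Given a path instance and $K$, one can list all supported nondominated vectors or report that $S>K$ in time $\min\{S,K\}\operatorname{poly}(|I|)$.*

**Proof.** Compute the edges, and stop if more than $K$ extreme vectors appear. In each reduced network, compute in topological order the set of $c^1$-values of the $s$–$v$ paths for every node $v$. Appending a fixed $v$–$t$ path shows that each set has at most $S_F$ members. Stop if one of these sets, or the running sum in (1), exceeds $K$. Each edge takes time $\min\{S_F,K\}\operatorname{poly}(|I|)$, and (1) gives the bound. ∎

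### 4.2 Estimation by Entropies

For a list $W=(w_1,\dots,w_r)$ of integers, let $h(W)$ be the Shannon entropy of $\sum_i\xi_iw_i$, where the $\xi_i$ are independent uniform bits. Write $WP$ for concatenation, and put $h(P\mid W)=h(WP)-h(W)$. This is the mutual information between the random sum over $P$ and the random sum over $WP$. The data processing inequality gives the known submodularity (see Madiman, 2008)

$$0\le h(P\mid WW')\le h(P\mid W).\tag{4}$$

Fix the reduced network of an edge $F$, and let $d(u,v)$ be its shortest path distances for $c^1$. For a node $u$ and an arc $a=(i,j)$ with $i$ reachable from $u$, define the reduced cost

$$\bar c^{\,u}_a=d(u,i)+c^1_a-d(u,j).$$

The auxiliary network $D^*$ has an arc from $u$ to $j$ with label $\bar c^{\,u}_a$ for each such pair $(u,a)$. It also has a loop with label zero at every node. In particular, $u$ has an arc with label zero to every node reachable from it. We identify walks with their lists of labels. Let $h^*$ be the largest entropy of an $s$–$t$ walk in $D^*$.

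**Lemma 4.2.** $h^*\le\log S_F\le h^*\log\bigl((m+1)(2n+1)\bigr)$.

**Proof.** An arc of $D^*$ represents two $u$–$j$ paths, of costs $d(u,j)$ and $d(u,j)+\bar c^{\,u}_a$. So the subset sums of any $s$–$t$ walk are, up to a common shift, costs of $s$–$t$ paths. This proves the first inequality.

For the second, scan the arcs of an $s$–$t$ path $P$. Maintain an anchor $u$, initially $s$, and a list $W$, initially empty. Suppose that the reduced cost $\bar c^{\,u}_a$ of the current arc is not a combination of $W$ with coefficients in $\{-1,0,1\}$. Then mark $a$, append this reduced cost to $W$, and move the anchor to the head of $a$.

By construction, all subset sums of the final list $W$ are distinct. Moreover, $W$ is a walk in $D^*$ from $s$, and it extends to $t$ by an arc with label zero. Hence $|W|=h(W)\le h^*$.

Let $u_0=s,u_1,\dots,u_r$ be the anchors, and put $u_{r+1}=t$. Let $u(a)$ be the anchor at the time when $a$ is scanned. Telescoping gives

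$$c^1(P)=\sum_{i=0}^rd(u_i,u_{i+1})+\sum_{a\in P}\bar c^{\,u(a)}_a.$$

The sequence of marked arcs determines both $W$ and the first sum. There are at most $(m+1)^{h^*}$ such sequences. The second sum is an integer combination of $W$ with coefficients in $[-n,n]$, which leaves at most $(2n+1)^{h^*}$ possibilities. ∎

An *entropy oracle* returns $h(W)$ up to an additive error $\theta$, where $1/\theta$ is given in unary. We combine it with the recursive greedy method of Chekuri and Pál (2005).

**Theorem 4.3.** *With an entropy oracle, an $O(\log^2m)$-estimate for a path instance can be computed in time $m^{O(\log m)}\operatorname{poly}(|I|)$.*

**Proof.** Consider first one edge $F$. For $v$ reachable from $u$, define a walk $R_i(u,v,W)$ of $2^i$ arcs from $u$ to $v$ in $D^*$ as follows. For $i=0$, the candidates are the arcs from $u$ to $v$. For $i>0$, every node $z$ on a $u$–$v$ path gives the candidate $P_1P_2$, where

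$$P_1=R_{i-1}(u,z,W),\qquad P_2=R_{i-1}(z,v,WP_1).$$

Return the candidate $P$ with the largest oracle value for $h(WP)$.

Put $e_i=(2^{i+2}-2)\theta$. We claim that every $u$–$v$ walk $P^*$ of $2^i$ arcs satisfies

$$h(P^*\mid W)\le(i+1)\bigl(h(R_i(u,v,W)\mid W)+e_i\bigr).$$

This is clear for $i=0$. Otherwise, split $P^*=P_1^*P_2^*$ at its middle node, and let $P=P_1P_2$ be the candidate for that node. By (4) and induction,

$$
\begin{aligned}
h(P^*\mid W)&\le h(P\mid W)+h(P_1^*\mid W)+h(P_2^*\mid WP_1)\\
&\le(i+1)\,h(P\mid W)+2i\,e_{i-1}.
\end{aligned}
$$

The returned walk is worse than $P$ by at most $2\theta$. Since $e_i=2e_{i-1}+2\theta$, the claim follows.

Let $\ell=\lceil\log n\rceil$ and $\theta=2^{-\ell-3}$. By adding or removing loops, $h^*$ is attained by a walk of $2^\ell$ arcs. Let $\hat h$ be the oracle value of $R_\ell(s,t,\emptyset)$. Then

$$\hat h-1\le h^*\le(\ell+1)(\hat h+1).$$

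Put $\hat S_F=2^{\max\{1,\lfloor\hat h-1\rfloor\}}$. Since $S_F\ge2$, Lemma 4.2 gives $\hat S_F\le S_F\le\hat S_F^{\,\gamma}$ with $\gamma=O(\log^2m)$. The recursion makes $m^{O(\log m)}$ calls.

A path instance has $N_{\rm ext}=m^{O(\log m)}$ extreme vectors (Gusfield, 1980; see Gajjar and Radhakrishnan, 2019), so we can process every edge. Let $\hat S$ be the maximum of $N_{\rm ext}$ and all $\hat S_F$. By (1), we have $\hat S\le S\le\hat S^{\gamma+1}$. ∎

We do not claim that the oracle can be implemented efficiently. Its answers can, however, be verified by an Arthur–Merlin protocol. This limits NP-hardness, in the manner of Goldreich and Goldwasser (2000).

**Corollary 4.4.** *There is a constant $C$ with the following property. If $\mathrm{Gap}_\gamma$ for path instances with $\gamma=C\log^2m$ is NP-hard under quasi-polynomial many-one reductions, then every language in $\mathbf{coNP}$ has a quasi-polynomial-time Arthur–Merlin protocol.*

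**Proof.** Given a circuit and an integer $b$, consider the problem of deciding whether its output on a uniform input has entropy at least $b+1$ or at most $b-1$. This problem has statistical zero-knowledge proofs (Goldreich et al., 1999). It therefore lies in $\mathbf{AM}\cap\mathbf{coAM}$ (Fortnow, 1989; Aiello and Håstad, 1991).

Apply both protocols to the tuple of $\lceil8/\theta\rceil$ independent copies of a random subset sum. We obtain a test that accepts a claimed value of $h(W)$ if its error is at most $\theta/2$, and rejects it if its error exceeds $\theta$, each with high probability.

Merlin sends all oracle answers for the algorithm of Theorem 4.3. Arthur runs the algorithm and tests the answers in parallel, with the error probability reduced by repetition. Accurate answers are accepted. Any answers with error at most $\theta$ yield a valid estimate. So Merlin can prove either side of the gap in quasi-polynomial time, and composing with the reduction gives a protocol for unsatisfiability. ∎

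## 5 Conclusion

Under SETH, the number of supported nondominated vectors of a path instance cannot be estimated up to a fixed power substantially faster than the vectors can be listed. With general capacities, a gap from $2^{m^\varepsilon}$ to $2^{m^{1-\varepsilon}}$ is NP-hard. On a single nondominated edge, estimation and ranking up to a fixed power are NP-hard, and near-uniform sampling is impossible in polynomial time unless $\mathbf{NP}\subseteq\mathbf{BPP}$. These results concern the output size. They do not rule out output-polynomial enumeration.

Two questions remain. For path instances, the largest power that is hard under quasi-polynomial reductions lies, under the assumption of Corollary 4.4, between $(\log m)^{1-\varepsilon}$ and $O(\log^2m)$, and we have not determined it. Also, Theorem 3.7 needs choices between whole chains. We do not know whether estimation up to a fixed power is NP-hard for a single chain, that is, for the number of distinct subset sums.
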